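# A short proof of dominance for the boundary uniform estimator of a bounded parameter

Claude

*Autonomous unpublished manuscript*

**Summary**

For a symmetric model whose parameter lies in $[-m,m]$, Marchand and Perron gave conditions under which the Bayes estimator for the uniform prior on $\{-m,m\}$ has smaller squared error risk than the maximum likelihood estimator, for all $m$ up to a bound $b$. We give a short, self-contained proof. The two estimators are compared only at $m=b$, and the ordering of the two-point Bayes estimators settles every smaller $m$. This removes the convexity analysis from the argument. The proof also yields a derivative-free criterion, which we apply to: **(i)** Student distributions with any positive degrees of freedom, including cases where the convexity fails; and **(ii)** scale mixtures of normals with variance bounded below, where Marchand and Perron's range for $m$ is doubled.

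AMS 2020 subject classifications: 62F10, 62F15, 62F30

Keywords and phrases: Bounded parameter, two-point prior, dominance, maximum likelihood, symmetric location families.

## 1. Introduction

Suppose that $X$ has a symmetric unimodal density $e^{-h(x-\theta)}$, and that $\theta\in[-m,m]$ is to be estimated under squared error loss. The maximum likelihood estimator $\hat\theta_{\rm mle}$ is the point of $[-m,m]$ nearest to $X$. For $X\sim N(\theta,1)$ and $m\le1$, Casella and Strawderman (1981) proved that it is dominated by $\hat\theta_{\rm BU}$, the Bayes estimator for equal prior masses at $\pm m$.

Multivariate normal and Student versions are due to Marchand and Perron (2001, 2005). The main result of Marchand and Perron (2009, hereafter MP), their Theorem 2, covers a general class of functions $h$. It gives dominance for all $m\le b$ under two shape conditions and the bound $bh'(b)\le1$. Other priors are studied by Marchand, Ouassou, Payandeh and Perron (2008), and improvements on the Pitman estimator by Kubokawa (2005). We know of no proof of MP's theorem other than the original.

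That proof treats each $m$ separately. A conditional risk analysis (their Lemma 1, Theorem 1 and Corollary 1) and a logarithmic reformulation (their Lemma 3) lead to a quantity which is bounded by a positive multiple of $h'(m)-1/m$. One must then pass from $bh'(b)\le1$ to $mh'(m)\le1$ for every $m<b$. This step is implicit in MP. It is supplied by the monotonicity and convexity of $h$ on $(0,b)$, which come from their Lemma 2, Remark 1 and Appendix.

We avoid this step by comparing estimators instead of derivatives. Write $\delta_t$ for the Bayes estimator for equal masses at $\pm t$, so that $\hat\theta_{\rm BU}=\delta_m$. The proof consists of the chain
$$
\delta_\theta(x)\le\delta_m(x)\le\delta_b(x)\le x,\qquad x>0,\quad |\theta|\le m\le b,
$$
and a difference of two squares. The first two inequalities are immediate from one of the hypotheses, and the last involves the single radius $b$.

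Two ingredients are borrowed. Comparing risks by pairing $x$ with $-x$, together with the bound $\delta_\theta\le\delta_m$, goes back to Moors (1981, 1985) and underlies the papers of Marchand and Perron. A factored risk difference like ours appears in Kortbi and Marchand (2012). Inequality (5) below is MP's. The simplification lies in using the ordering a second time, between $m$ and $b$.

Section 2 contains the proof. For completeness, it also derives MP's other general result, their Theorem 1. Section 3 gives the two applications. No result of the papers above is used in the proofs.

## 2. General theory

Let $\mu$ be a symmetric measure on $\mathbb R$, let $h$ be continuous and even, and put $g=e^{-h}$. As in MP, $X$ has $\mu$-density
$$
f(x|\theta)=e^{-\kappa(\theta)}g(x-\theta),\qquad |\theta|\le m, \tag{1}
$$
where $\kappa$ is even by symmetry. We speak of a location family when $\mu$ is Lebesgue measure. For real $t$ and $x$, define
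$$
\rho(t,x)=\frac{g(t-x)-g(t+x)}{g(t-x)+g(t+x)},\qquad \delta_t(x)=t\rho(t,x),\qquad T_m(x)=\operatorname{sgn}(x)\,(|x|\wedge m). \tag{2}
$$
The function $\rho$, which is MP's $\rho_h$, is odd in each variable and satisfies $|\rho|<1$. Bayes' formula gives $\hat\theta_{\rm BU}=\delta_m$. We write $Q_\theta$ for the law of $|X|$.

**Lemma 1.** *If $a\in\mathbb R$ and $u,v$ are odd estimators with finite second moments under $\theta$, then*
$$
E_\theta(u-a)^2-E_\theta(v-a)^2=\int_{(0,\infty)}(u-v)\{u+v-2a\rho(\theta,\cdot)\}\,dQ_\theta. \tag{3}
$$

**Proof.** Both estimators vanish at $0$. For $x>0$, put $p=f(x|\theta)$ and $q=f(-x|\theta)$. The points $x$ and $-x$ together contribute $(u-v)\{p(u+v-2a)+q(u+v+2a)\}$ to the $\mu$-integral on the left. Now use $p-q=(p+q)\rho(\theta,x)$ and $dQ_\theta=(p+q)\,d\mu$. ∎

Let $0<b<\infty$, suppose that $h$ is differentiable on $(0,2b)$, and set $\phi(y)=h(y)-\log y$. The hypotheses of the theorem are:

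**(A)** $\rho(\cdot,x)$ is nondecreasing on $[0,b]$ for each $x>0$;

**(B)** $\phi'(t+y)+\phi'(t-y)\le2\phi'(t)$ for $0<y<t<b$;

**(C)** $bh'(b)\le1$, that is, $\phi'(b)\le0$.

MP's class $\mathcal C_{\rm BU}(b)$ is defined by $\sup_{0\le t\le m}\rho(t,x)=\rho(m,x)$ for all $m\le b$ and $x>0$, which is (A) in other words. Their class $\mathcal C_\phi(b)$ adds (B) with strict inequality. The following statement therefore contains their Theorem 2 (see Remark 1 for $b=\infty$).

**Theorem 1.** *Assume (A), (B) and (C), and let $0<m\le b$. Then $m\rho(m,x)\le x$ for all $x>0$, and*
$$
E_\theta(T_m-\theta)^2-E_\theta(\delta_m-\theta)^2\ \ge\ E_\theta(T_m-\delta_m)^2,\qquad |\theta|\le m. \tag{4}
$$
*The right side is positive unless the two estimators agree $\mu$-almost everywhere. In a location family, $T_m=\hat\theta_{\rm mle}$, and $\hat\theta_{\rm BU}$ has strictly smaller risk than $\hat\theta_{\rm mle}$ at every $\theta\in[-m,m]$.*

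**Proof.** *The radius $b$.* For $0<x<t<b$, the mean value theorem applied to $y\mapsto\phi(t+y)-\phi(t-y)$ gives, by (B),
$$
\phi(t+x)-\phi(t-x)\le2x\phi'(t). \tag{5}
$$
Let $t\uparrow b$ along a sequence with $\phi'(t)\to\phi'(b)$. Such a sequence exists because each left difference quotient of $\phi$ at $b$ equals $\phi'$ at an intermediate point. By (C), we get $\phi(b+x)\le\phi(b-x)$. Since $e^{-\phi(y)}=yg(y)$, this reads
$$
(b-x)\,g(b-x)\le(b+x)\,g(b+x),\qquad 0<x<b. \tag{6}
$$
The same inequality is trivial for $x\ge b$. Collecting the multiples of $b$ on the left and those of $x$ on the right, we obtain $\delta_b(x)\le x$ for all $x>0$.

*The chain.* Fix $x>0$. By (A) and $\rho(0,x)=0$, the product $\delta_t(x)=t\rho(t,x)$ is nondecreasing in $t\in[0,b]$. It is also even in $t$. Hence
$$
0\le\delta_\theta(x)\le\delta_m(x)\le\delta_b(x)\le x,\qquad|\theta|\le m, \tag{7}
$$
which proves the first assertion.

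*The risks.* Since $\delta_m<m$, (7) gives $\delta_\theta\le\delta_m\le T_m$ on $(0,\infty)$. With $u=T_m$, $v=\delta_m$ and $a=\theta$, the integrand in (3) is therefore
$$
(T_m-\delta_m)(T_m+\delta_m-2\delta_\theta)\ge(T_m-\delta_m)^2.
$$
This proves (4), and the statement about positivity holds because $f>0$.

In a location family, the estimators differ on $[m,\infty)$, so the improvement is strict. Finally, $\delta_t(x)\ge0$ means that $g(x+t)\le g(x-t)$ for $0<t\le b$ and $x>0$. Thus $g$ is nonincreasing on $[0,\infty)$, and $T_m$ maximizes the likelihood. ∎

**Remark 1.** MP also allow $b=\infty$, where (C) has to be read as a limit, say $\limsup_{t\to\infty}th'(t)\le1$. This case is degenerate. Inequality (5) then gives $\limsup_{t\to\infty}\{h(t+x)-h(t-x)\}\le0$, so that $\limsup_{t\to\infty}\rho(t,x)\le0$, and (A) forces $\rho\equiv0$. Hence $h$ is constant, which is impossible in a location family. For other $\mu$, every $\delta_t$ vanishes and (4) is immediate from (3).

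The proof uses less than was assumed.

**Corollary 1.** *The conclusions of Theorem 1 hold, without any differentiability of $h$, whenever (6) holds and $\delta_t(x)$ is nondecreasing in $t\in[0,b]$ for each $x>0$.*

**Proof.** Conditions (B) and (C) served only to obtain (6), and (A) only to obtain this monotonicity. ∎

**Remark 2.** Condition (6) cannot be weakened in a statement that covers every symmetric $\mu$. If $\mu$ is carried by $\{-x,x\}$ with $0<x<b$, the risks of $\delta_b$ and $T_b$ at $\theta=0$ are $\delta_b(x)^2$ and $x^2$. Dominance then requires $\delta_b(x)\le x$, which is (6).

We did not need MP's Theorem 1 above, but it too can be read off from (3). Let $\eta$ be odd and nondecreasing, and put $M(x)=\eta(m)\sup_{0\le t\le m}\rho(t,x)$ for $x>0$. The supremum is nonnegative, since $\rho(0,x)=0$.

**Theorem 2.** *Let $u,v$ be odd estimators of $\eta(\theta)$, and suppose that $S=\{x>0:u(x)>M(x)\}$ has positive $\mu$-measure. Assume that $2M-u<v<u$ on $S$, and that $v=u$ on $(0,\infty)\setminus S$. Then the risk of $v$ never exceeds that of $u$, and is strictly smaller wherever the latter is finite.*

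**Proof.** We may assume that $u$ has finite risk at $\theta$. Then so does $v$, because $|v|\le|u|$. Take $a=\eta(\theta)$ in (3). Since $a\rho(\theta,x)=\eta(|\theta|)\rho(|\theta|,x)\le M(x)$, the integrand is positive on $S$. It vanishes elsewhere. ∎

## 3. Dominance examples

Both examples are location families. The first shows that the argument applies even when $h$ is not convex on $(0,b)$.

**Example 1.** *(Student distributions)* Take unit scale and $g(y)\propto(\nu+y^2)^{-k}$, with $\nu>0$ and $k=(\nu+1)/2$. We check the conditions of Corollary 1 for $b=1$.

Here $\phi'(y)=(y-1)w(y)$, where $w(y)=\nu(1+1/y)/(\nu+y^2)$ is decreasing on $(0,\infty)$. Thus $\phi(1+x)-\phi(1-x)$ vanishes at $x=0$ and has derivative $x\{w(1+x)-w(1-x)\}\le0$ on $(0,1)$. This gives (6).

Next, for $t,x>0$, we have $\delta_t(x)=t\tanh(kz)$ with
$$
z=\frac12\log\frac{\nu+(t+x)^2}{\nu+(t-x)^2}>0.
$$
Put $N=\nu+x^2-t^2$. Since $\{\nu+(t+x)^2\}\{\nu+(t-x)^2\}=N^2+4\nu t^2$, we find
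$$
\sinh z=\frac{2tx}{\sqrt{N^2+4\nu t^2}},\qquad t\,\frac{\partial z}{\partial t}=\frac{2txN}{N^2+4\nu t^2}\ge-\sinh z.
$$
Consequently,
$$
\cosh^2(kz)\,\frac{\partial\delta_t(x)}{\partial t}=\frac12\sinh(2kz)+kt\,\frac{\partial z}{\partial t}\ge\frac12\sinh(2kz)-k\sinh z\ge0,
$$
because $2k\ge1$. Hence $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ for all $m\le1$ and all $\nu>0$.

The case $\nu\ge1$ is due to Marchand and Perron (2005). MP's Example 8 states the conclusion without restricting $\nu$, but obtains (A) only for $b\le\sqrt\nu$. When $\nu<1$, the function $h$ is strictly concave on $(\sqrt\nu,1)$. Condition (A) then fails for $b=1$, since $N<0$ for $t$ near $1$ and $x$ small.

**Example 2.** *(Scale mixtures of normals)* Let $X|V\sim N(\theta,1/V)$ with $0<V\le1/b^2$ almost surely, so that $g(y)\propto E[V^{1/2}e^{-Vy^2/2}]$. For $0<t\le b$ and $x>0$, we have $t\tanh(Vtx)\le Vt^2x\le x$. Rearranged, this is
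$$
(t-x)e^{-V(t-x)^2/2}\le(t+x)e^{-V(t+x)^2/2}. \tag{8}
$$
Multiplying (8) by $V^{1/2}$, taking expectations and setting $t=b$ gives (6).

Multiplying instead by $V^{3/2}$ and taking expectations gives $-g'(t-x)\le-g'(t+x)$. The right side is nonnegative and $0<g(t+x)\le g(t-x)$, so $h'(t-x)\le h'(t+x)$. Thus $g(t-x)/g(t+x)$ is nondecreasing in $t\in[0,b]$, and so are $\rho(t,x)$ and $\delta_t(x)$.

By Corollary 1 with $b=m$, the estimator $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ whenever $P(V\le1/m^2)=1$. MP's Corollary 3 requires $P(V\le1/(4m^2))=1$ and rests on an analysis of the third derivative of $h$ (their Lemma 4). For constant $V$, the present condition is exactly that of Casella and Strawderman.
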